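# REUSE OF RANDOM NOISE IN THE ITERATIVELY REGULARIZED GAUSS–NEWTON METHOD: A SHARP BREAKDOWN THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized Newton method evaluates the derivative at a point that depends on the noise, and then applies its regularized inverse to the same noise. We determine the worst-case effect of this reuse for the iteratively regularized Gauss–Newton method with Gaussian white noise and parameters $\alpha_k=\alpha_0e^{-\lambda k}$. We assume a Lipschitz continuous derivative and a small Hölder source condition of order $\mu\ge1/2$ within the qualification. Let the singular values of the derivatives be bounded by a square summable sequence of the form $\exp(-(\kappa+o(1))\ln^2j)$. If $\mu>1/2$ and $16\mu\kappa\lambda>1$, a priori stopping yields the error bound of the linearized problem. If $16\mu\kappa\lambda<1$, the best worst-case rate exponent attainable by any stopping rule is only $16\mu\kappa\lambda/(1+8\kappa\lambda)$. For every $\beta>1/2$ we construct an operator with singular values of order $j^{-\beta}$ for which no stopping rule is consistent. Hence the convergence theorems for random noise of Bauer, Hohage, and Munk do not hold in the generality stated. An additional smoothing condition restores their a priori bound.

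**Key words.** iterative regularization, statistical inverse problems, white noise, convergence rates, chaining

**AMS subject classifications.** 65J15, 65J20, 62G20

## 1. Introduction.

We consider an ill-posed equation
$$F(a)=u \tag{1.1}$$
for a Fréchet differentiable operator $F:D(F)\subset\mathcal X\to\mathcal Y$ between real separable Hilbert spaces. The data are
$$u^{\rm obs}=F(a^\dagger)+\sigma\xi, \tag{1.2}$$
where $\xi$ is Gaussian white noise on $\mathcal Y$. Starting from $\hat a_0=a_0$, the iteratively regularized Gauss–Newton method computes
$$\hat a_{k}=a_0+G_k(\hat a_{k-1})\bigl(u^{\rm obs}-F(\hat a_{k-1})+F'[\hat a_{k-1}](\hat a_{k-1}-a_0)\bigr), \tag{1.3a}$$
$$G_k(a):=g_{\alpha_k}(F'[a]^*F'[a])F'[a]^*,\qquad \alpha_k=\alpha_0q^k,\quad 0<q<1. \tag{1.3b}$$
Here $g_\alpha(t)=(1-r_\alpha(t))/t$, with $r_\alpha(t)=(\alpha/(\alpha+t))^m$, is the filter of $m$-times iterated Tikhonov regularization. We write $\lambda:=\ln(1/q)$ and $\ell:=\ln(1/\sigma)$.

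For deterministic errors, a Lipschitz condition on $F'$ and a small source condition of order at least $1/2$ guarantee the rates of the linear theory [2, 3, 6]. Bauer, Hohage, and Munk [4] stated the corresponding result for random noise. Their analysis rests on a variance bound and an exponential inequality for $\|G_k(a)\xi\|$, both assumed for each *fixed* $a$ [4, (2.8)]. In the proofs of [4, Theorems 3.2 and 4.4] the exponential inequality is used at $a=\hat a_{k-1}$, which is a function of $\xi$. This leads to our question: *for how many steps can the iteration reuse its noise before the dependence matters?*

Suppose that the singular values satisfy
$$s_j(F'[a])\le\bar s_j\qquad\text{for all $j$ and all $a$ under consideration}, \tag{1.4}$$
with a positive, nonincreasing, square summable sequence $(\bar s_j)$. We assume that
$$\kappa:=\lim_{j\to\infty}\frac{\ln(1/\bar s_j)}{(\ln j)^2}\in[0,\infty] \tag{1.5}$$
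exists. Polynomial decay gives $\kappa=0$, and exponential decay gives $\kappa=\infty$. Define
$$\theta_*:=\min\Bigl\{1,\frac{16\kappa\lambda}{1+8\kappa\lambda}\Bigr\},\qquad K_\theta:=\max\{k\ge0:\alpha_k\ge\sigma^\theta\}, \tag{1.6}$$
with $\theta_*=1$ if $\kappa=\infty$. Under the Lipschitz and source conditions above, the answer is as follows.

- For $\theta<\theta_*$, all iterates up to $K_\theta$ obey the error bound of the linearized problem, up to a constant and a term of order $\sigma^2$ (Theorem 3.1).
- If $\theta_*<1$, there is an operator for which, for every $\theta>\theta_*$, all iterates after $K_\theta$ tend to infinity in probability as $\sigma\to0$ (Theorem 4.1).

When this breakdown precedes the optimal stopping index, these two theorems determine the exact worst-case rate exponent (Corollaries 3.4 and 4.2). For polynomial decay the breakdown occurs after a number of steps that does not depend on $\sigma$, and no stopping rule is consistent. The example satisfies the hypotheses of [4, Theorems 3.2 and 4.4], so these theorems are false as stated. The deterministic results of [4] are not affected.

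The mechanism is simple to describe. One step can record $n$ components of the noise in the iterate, with an amplitude of about $\bar s_n$. At this iterate the derivative can point in a direction in which the noise has size $\sigma\sqrt n$ instead of $\sigma$. Each further step can then multiply the record by about $\sigma\sqrt n/\alpha_k$. The number $\theta_*$ marks the moment at which the product of these factors first compensates for $\bar s_n$, for some $n$. We show that this mechanism can be realized and that nothing acts faster.

The other analyses known to us avoid the question. For linear operators [5] it does not arise. Hohage and Werner [11] assume a tangential cone condition and control the noise uniformly over a set of possible data. Dunker [9] works under a Lipschitz condition, but with errors of finite norm, and bounds their propagation by an operator norm. Singh, Sharma, and Davuluri [14] note the correlation between derivative and noise in a Lavrentiev iteration, and they also use noise of finite energy in their nonlinear analysis. We are not aware of an earlier counterexample or threshold of the present kind.

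Some of our ingredients have precedents. The instability of Gauss–Newton steps for large residuals is classical [8]. Examples in which gradient descent overfits because its iterates store the sample are known in stochastic convex optimization [1, 13]. Bounding the effect of data reuse by counting the possible outputs is a principle of adaptive data analysis [10], and we combine it with chaining [12].

Section 2 contains the deterministic estimates. Convergence before the critical index is proved in section 3, and the breakdown in section 4. Section 5 gives a sufficient condition for convergence in mildly ill-posed problems. The Gaussian inequality that we use is recalled in the appendix.

## 2. Error decomposition.

Let $B_R(a)$ denote a closed ball. In sections 2, 3, and 5 we assume that $a^\dagger\in B_R(a_0)$, that $B_{2R}(a_0)\subset D(F)$, and that (1.4) and
$$\|F'[a]-F'[b]\|\le L\|a-b\| \tag{2.1}$$
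hold on $B_{2R}(a_0)$. With $T:=F'[a^\dagger]$ and $E_0:=a_0-a^\dagger$, we further assume
$$E_0=T^*w,\qquad \|w\|\le\rho. \tag{2.2}$$
This follows, with $\rho=\bar s_1^{2\mu-1}\tilde\rho$, from a Hölder source condition
$$E_0=(T^*T)^\mu\tilde w,\qquad\|\tilde w\|\le\tilde\rho,\qquad \tfrac12\le\mu\le m. \tag{2.3}$$

Since $\xi\notin\mathcal Y$, we fix an orthonormal basis $(f_i)$ of $\mathcal Y$, put $\xi_i:=\langle\xi,f_i\rangle$, and define $A\xi:=\sum_i\xi_iAf_i$ whenever this series converges. This also makes sense for random operators $A$. As in [4], the iteration is protected by an emergency stop: we set $\bar a_k:=\hat a_k$ if $\hat a_1,\dots,\hat a_k$ exist and lie in $B_{2R}(a_0)$, and $\bar a_k:=a_0$ otherwise.

Following Bakushinskiĭ [2], we rewrite (1.3a) as
$$\hat a_k=\Psi_k(\hat a_{k-1})+\sigma G_k(\hat a_{k-1})\xi,$$
where
$$\Psi_k(a):=a^\dagger+r_{\alpha_k}(F'[a]^*F'[a])E_0+G_k(a)Q(a),\qquad Q(a):=F(a^\dagger)-F(a)+F'[a](a-a^\dagger).$$
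The identity $g_\alpha(t)=\sum_{i=0}^{m-1}\alpha^i(\alpha+t)^{-i-1}$ gives
$$\frac1{\alpha+t}\le g_\alpha(t)\le\frac m\alpha,\qquad tg_\alpha(t)\le1,\qquad \|G_k(a)\|\le\sqrt{m/\alpha_k}. \tag{2.4}$$

**Approximation error.** Put $E_k^{\rm app}:=r_{\alpha_k}(T^*T)E_0=\Psi_k(a^\dagger)-a^\dagger$. By the spectral theorem, for $0\le j\le k$,
$$\|E_k^{\rm app}\|\le\frac\rho2\sqrt{\alpha_k},\qquad \|E_j^{\rm app}\|\le q^{-m(k-j)}\|E_k^{\rm app}\|,\qquad \|E_0\|\le\Bigl(1+\frac{\bar s_1^2}{\alpha_0}\Bigr)^m\|E_0^{\rm app}\|. \tag{2.5}$$
Under (2.3) we also have $\|E_k^{\rm app}\|\le\tilde\rho\alpha_k^\mu$.

**Propagated noise at a fixed point.** For deterministic $a$, (1.4) and (2.4) imply
$$\mathbf E\|G_k(a)\xi\|^2=\|G_k(a)\|_{\rm HS}^2\le\varphi_{\rm noi}(\alpha_k)^2,\qquad \varphi_{\rm noi}(\alpha)^2:=m^2\sum_j\min\Bigl\{\frac{\bar s_j^2}{\alpha^2},\frac1\alpha\Bigr\}. \tag{2.6}$$
The norm $\|G_k(a)\|_{\rm HS}$ is nondecreasing in $k$, and $\varphi_{\rm noi}(\alpha)\ge c\alpha^{-1/2}$ on $(0,\alpha_0]$. If $\kappa>0$, then $\sum_j\bar s_j^{2\epsilon}<\infty$ for every $\epsilon>0$. Hence in this case
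$$\varphi_{\rm noi}(\alpha)\le C_\epsilon\alpha^{-1/2-\epsilon},\qquad 0<\alpha\le\alpha_0. \tag{2.7}$$

**Nonlinearity error.** The following estimates are of a standard type; compare [3, section 4.1].

**Lemma 2.1.** *For bounded operators $A,B:\mathcal X\to\mathcal Y$ and $\alpha>0$, each of the quantities*
$$\sqrt\alpha\,\|r_\alpha(A^*A)-r_\alpha(B^*B)\|,\quad \|r_\alpha(A^*A)A^*-r_\alpha(B^*B)B^*\|,\quad \alpha\|g_\alpha(A^*A)A^*-g_\alpha(B^*B)B^*\|$$
*is at most $C_m\|A-B\|$.*

*Proof.* By scaling we may take $\alpha=1$. Let $\mathbf A=\left(\begin{smallmatrix}0&A^*\\A&0\end{smallmatrix}\right)$, and define $\mathbf B$ likewise. The three differences are blocks of $f(\mathbf A)-f(\mathbf B)$ for $f(t)=r_1(t^2)$, $tr_1(t^2)$, and $tg_1(t^2)$. Each of these functions is a linear combination of the functions $(t\pm\mathrm i)^{-j}$, $1\le j\le m$. The resolvent identity gives $\|(\mathbf A\pm\mathrm i)^{-j}-(\mathbf B\pm\mathrm i)^{-j}\|\le j\|A-B\|$. □

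Throughout, let $\vartheta:=q^m/4$.

**Lemma 2.2.** *There exist $\gamma>0$ and $\rho_0\in(0,\gamma/2]$, depending only on $m,q,\alpha_0,L,R,\bar s_1$, such that the following holds if $\rho\le\rho_0$. The balls $U_k:=B_{\gamma\sqrt{\alpha_k}}(a^\dagger)$ have radius at most $R$ and satisfy $a_0\in U_0\subset B_{2R}(a_0)$. Moreover,*
$$\|\Psi_k(a)-\Psi_k(b)\|\le\vartheta\|a-b\|\qquad\text{for }a,b\in U_{k-1}. \tag{2.8}$$

*Proof.* Take $\gamma\le\min\{1/L,R/\sqrt{\alpha_0}\}$ and $\rho_0:=\gamma\min\{1/2,\sqrt{\alpha_0}/\bar s_1\}$. Then the inclusions hold. Let $A=F'[a]$, $B=F'[b]$, $\alpha=\alpha_k$, and $e=\gamma\sqrt{\alpha/q}$. We have
$$r_\alpha(A^*A)E_0=r_\alpha(A^*A)A^*w+r_\alpha(A^*A)(T-A)^*w,\qquad\|T-A\|\le Le.$$
By Lemma 2.1, this expression is Lipschitz continuous on $U_{k-1}$ with constant $CL\rho(1+Le/\sqrt\alpha)$.

Next, $\|Q(a)\|\le Le^2/2$, and
$$Q(a)-Q(b)=\bigl(F(b)-F(a)-A(b-a)\bigr)+(A-B)(b-a^\dagger)$$
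has norm at most $2Le\|a-b\|$. So $G_kQ$ has Lipschitz constant $C(L^2e^2/\alpha+Le/\sqrt\alpha)$. The sum of the two constants is at most $C(m,q)L\gamma$, which is at most $\vartheta$ for small $\gamma$. □

Let $\Pi_k$ be the metric projection onto $U_k$. As a tool for the analysis we introduce the projected iteration
$$\tilde a_0=a_0,\qquad \tilde a_k=\Pi_k\bigl(\Psi_k(\tilde a_{k-1})+\sigma G_k(\tilde a_{k-1})\xi\bigr). \tag{2.9}$$

**Lemma 2.3.** *Let $\rho\le\rho_0$. Suppose that (2.9) is defined for $k\le K$, and that for these $k$*
$$\sigma\|G_k(\tilde a_{k-1})\xi\|\le Z_k+\vartheta\|\tilde a_{k-1}-a^\dagger\|,\qquad Z_k\le\frac\gamma4\sqrt{\alpha_k}.$$
*Then $\bar a_k=\hat a_k=\tilde a_k$ for $k\le K$, and*
$$\|\hat a_k-a^\dagger\|\le C\|E_k^{\rm app}\|+\sum_{j=1}^k2^{j-k}Z_j,\qquad C=2+(1+\bar s_1^2/\alpha_0)^m. \tag{2.10}$$

*Proof.* By (2.8), the distance from $a^\dagger$ to the argument of $\Pi_k$ in (2.9) is at most
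$$\|E_k^{\rm app}\|+Z_k+\frac{q^m}2\|\tilde a_{k-1}-a^\dagger\|\le\Bigl(\frac14+\frac14+\frac12\Bigr)\gamma\sqrt{\alpha_k}.$$
Hence the projections are inactive, and the left-hand side bounds $\|\hat a_k-a^\dagger\|$. Iterating this inequality and using (2.5) gives (2.10). □

## 3. Convergence before the critical index.

In this section $\kappa>0$. Constants, and the meaning of "small $\sigma$," depend only on $m,q,\alpha_0,L,R,\theta$, and $(\bar s_j)$, unless a dependence on (2.3) is evident.

**Theorem 3.1.** *Assume (1.4), (1.5), (2.1), and (2.2) with $\rho\le\rho_0$, and let $0<\theta<\theta_*$. Then, for small $\sigma$ and all $1\le k\le K_\theta$,*
$$\bigl(\mathbf E\|\bar a_k-a^\dagger\|^2\bigr)^{1/2}\le C\bigl(\|E_k^{\rm app}\|+\sigma\|G_k(a^\dagger)\|_{\rm HS}+\sigma^2\bigr). \tag{3.1}$$

Note that $\|E_k^{\rm app}\|^2+\sigma^2\|G_k(a^\dagger)\|^2_{\rm HS}$ is exactly the risk of iterated Tikhonov regularization for the problem linearized at $a^\dagger$.

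*Proof.* Put $t:=\sigma^{-(1-\theta)/2}$. By (2.4), (2.7), and (A.1), outside an event of probability $2K_\theta e^{-t^2/2}$ we have
$$\sigma\|G_k(a^\dagger)\xi\|\le\frac{C\sigma t}{\sqrt{\alpha_k}}\le C\sigma^{(1-\theta)/2}\sqrt{\alpha_k},\qquad k\le K_\theta.$$
If the event of Lemma 3.2 below also occurs, then Lemma 2.3 applies with $Z_k=\sigma\|G_k(a^\dagger)\xi\|+\sigma^2$. On this event we bound the error by (2.10), and we use Minkowski's inequality and the monotonicity of $\|G_j(a^\dagger)\|_{\rm HS}$. The complementary event has probability $o(\sigma^4)$, and there $\|\bar a_k-a^\dagger\|\le3R$. □

It remains to prove two lemmas, the first of which deals with the dependence between iterates and noise.

**Lemma 3.2.** *Under the assumptions of Theorem 3.1, for small $\sigma$ there is an event of probability at least $1-2\exp(-\sigma^{-(1-\theta)})$ on which (2.9) is defined for $k\le K_\theta$ and*
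$$\sigma\|G_k(\tilde a_{k-1})\xi-G_k(a^\dagger)\xi\|\le\vartheta\|\tilde a_{k-1}-a^\dagger\|+\sigma^2. \tag{3.2}$$

*Proof.* Write $K=K_\theta$. The condition $\theta<\theta_*$ implies
$$\kappa_\theta:=\frac{\theta}{8\lambda(2-\theta)}<\kappa.$$
Fix $\kappa'\in(\kappa_\theta,\kappa)$. Let $n$ range over $\mathcal N:=\{n_0,2n_0,4n_0,\dots\}$, where $n_0:=\lceil\sigma^{-(1-\theta)}\rceil$, and set
$$x:=\ln n,\qquad\varepsilon_n:=e^{-\kappa'x^2},\qquad h_n:=\sqrt n\,x^2,\qquad\eta_{k,n}:=\frac{\sigma h_n}{\alpha_k}.$$
For small $\sigma$ we have $K\le Cx$, $\eta_{k,n}\le n$ for $k\le K$, and $\sum_{j>n}\bar s_j^2\le\varepsilon_n^2$.

For $b\in U_0$, let $P_n(b)$ be the orthogonal projection onto the span of the first $n$ right singular vectors of $F'[b]$ (all of them, if there are fewer). By (2.4),
$$\|(I-P_n(b))G_k(b)\|_{\rm HS}\le m\varepsilon_n/\alpha_k. \tag{3.3}$$

*Step 1: Finite sets of possible iterates.* Put $\mathcal B_0^n:=\{a_0\}$. For $b\in\mathcal B_{k-1}^n$ consider
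$$V_k^n(b):=U_k\cap\bigl(a^\dagger+\operatorname{span}\{\Psi_k(b)-a^\dagger\}+\operatorname{ran}P_n(b)\bigr).$$
This is a ball of radius at most $R$ and dimension at most $n+1$. It therefore contains an $\varepsilon_n$-net with at most $(1+2R/\varepsilon_n)^{n+1}$ points. Let $\mathcal B_k^n$ be the union of these nets over $b\in\mathcal B_{k-1}^n$. The set
$$\mathcal B^n:=\{a^\dagger\}\cup\bigcup_{k\le K}\bigl(\mathcal B_k^n\cup\mathcal B_k^{2n}\bigr)$$
is deterministic, and $\ln|\mathcal B^n|\le CKnx^2\le Cnx^3$.

*Step 2: Noise bounds on these sets.* For $b,b'\in\mathcal B^n$ put $A:=G_k(b)-G_k(b')$. Lemma 2.1 gives $\|A\|\le C\|b-b'\|/\alpha_k$. Splitting $A$ by the projection onto $\operatorname{ran}P_n(b)+\operatorname{ran}P_n(b')$ and using (3.3), we get
$$\|A\|_{\rm HS}\le\sqrt{2n}\,\|A\|+2m\varepsilon_n/\alpha_k.$$
We apply (A.1) with $t=h_n$ to all these operators and to those in (3.3). In terms of the seminorm $\|\cdot\|_\xi$ defined in the appendix, this yields
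$$\sigma\|G_k(b)-G_k(b')\|_\xi\le C\eta_{k,n}\bigl(\|b-b'\|+\varepsilon_n\bigr), \tag{3.4a}$$
$$\sigma\|(I-P_n(b))G_k(b)\|_\xi\le C\eta_{k,n}\varepsilon_n \tag{3.4b}$$
for all $k\le K$ and $b,b'\in\mathcal B^n$. The exceptional probability is at most $2\exp(Cnx^3-nx^4/2)\le e^{-n}$.

With probability at least $1-2e^{-n_0}$, therefore, (3.4) holds for all $n\in\mathcal N$ and the countably many series $G_k(b)\xi$ converge. We work on this event from now on.

*Step 3: Rounded iterations.* Put $b_0^n:=a_0$. Given $b=b_{k-1}^n$, the point
$$\Pi_k\bigl(\Psi_k(b)+\sigma P_n(b)G_k(b)\xi\bigr)$$
lies in $V_k^n(b)$, because $\Pi_k$ acts radially from $a^\dagger$. Let $b_k^n\in\mathcal B_k^n$ be the first net point, in a fixed enumeration, within distance $\varepsilon_n$ of it. Write $H_k(b):=\Pi_k(\Psi_k(b)+\sigma G_k(b)\xi)$. Since $\Pi_k$ is nonexpansive, (3.4b) gives
$$\|b_k^n-H_k(b_{k-1}^n)\|\le C(1+\eta_{k,n})\varepsilon_n. \tag{3.5}$$

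Let $d_k^n:=\|b_k^n-b_k^{2n}\|+\varepsilon_n$. Combining (3.5) for $n$ and $2n$ with (2.8) and (3.4a), we obtain
$$d_k^n\le C(1+\eta_{k,n})\,d_{k-1}^n,\qquad d_0^n=\varepsilon_n.$$
Now $\ln\bigl(C(1+\eta_{k,n})\bigr)\le(x/2-\ell+\lambda k)_+ +C\ln x$. We compare the sum over $k$ with an integral, using $\lambda K\le\theta\ell+C$, and apply Lemma 3.3. For $k\le K$ this gives
$$\ln d_k^n\le-\kappa'x^2+\frac1\lambda\int_0^{\theta\ell}\Bigl(\frac x2-\ell+u\Bigr)_+du+Cx\ln x\le-(\kappa'-\kappa_\theta)x^2+Cx\ln x.$$
Thus $d_k^n$ decays faster than every power of $n$, uniformly in $\sigma$ and $k$. In particular, for small $\sigma$,
$$\sum_{n\in\mathcal N}n\,d_k^n\le\sigma^3,\qquad 0\le k\le K. \tag{3.6}$$

*Step 4: Passage to the limit.* By (3.6), $b_k^n$ converges along $\mathcal N$ to some $\tilde a_k\in U_k$, and $\|\tilde a_k-b_k^{n_0}\|\le\sigma^3$. Each partial sum of the series $G_k(a)\xi$ is continuous in $a$. Hence telescoping and (3.4a) give
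$$\sigma\|G_k(\tilde a_{k-1})-G_k(b_{k-1}^n)\|_\xi\le C\sum_{n'\in\mathcal N,\ n'\ge n}n'd_{k-1}^{n'}. \tag{3.7}$$
The right-hand side tends to zero as $n\to\infty$. So the partial sums of $G_k(\tilde a_{k-1})\xi$ are uniformly approximated by convergent sequences. Consequently this series converges, and its sum is the limit of $G_k(b_{k-1}^n)\xi$. Letting $n\to\infty$ in (3.5) shows that $(\tilde a_k)$ satisfies (2.9).

Finally, we use (3.7) with $n=n_0$ and (3.4a) with $b=b_{k-1}^{n_0}$, $b'=a^\dagger$. The left-hand side of (3.2) is then at most
$$C\eta_{k,n_0}\bigl(\|\tilde a_{k-1}-a^\dagger\|+2\sigma^3\bigr)+C\sigma^3.$$
Since $\eta_{k,n_0}\le C\sigma^{(1-\theta)/2}\ell^2\to0$, this proves (3.2). □

**Lemma 3.3.** *For $x\ge0$, $\ell>0$, and $0<\theta<1$,*
$$\int_0^{\theta\ell}\Bigl(\frac x2-\ell+u\Bigr)_+du\le\frac{\theta x^2}{8(2-\theta)}.$$

*Proof.* If $x\ge2\ell$, the integral equals $\frac{2\theta}{2-\theta}z(\frac x2-z)$ with $z=(1-\theta/2)\ell$, and $z(\frac x2-z)\le x^2/16$. If $x\le2\ell$, it equals $\frac12(\frac x2-(1-\theta)\ell)_+^2\le\theta^2x^2/8$, and $\theta(2-\theta)\le1$. □

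**Corollary 3.4.** *Assume (1.4), (1.5) with $\kappa>0$, (2.1), and (2.3) with $\tilde\rho$ sufficiently small.*

(i) *If $0<\theta<\min\{\theta_*,2/(2\mu+1)\}$, then $(\mathbf E\|\bar a_{K_\theta}-a^\dagger\|^2)^{1/2}=O(\sigma^{\mu\theta})$.*

(ii) *Let $\mu>1/2$ and $16\mu\kappa\lambda>1$, and let $K$ minimize $\|E_k^{\rm app}\|+\sigma\varphi_{\rm noi}(\alpha_k)$ over $k\ge1$. Then, for small $\sigma$,*
$$\bigl(\mathbf E\|\bar a_K-a^\dagger\|^2\bigr)^{1/2}\le C\min_{k\ge1}\bigl(\|E_k^{\rm app}\|+\sigma\varphi_{\rm noi}(\alpha_k)\bigr). \tag{3.8}$$

*Proof.* Part (i) follows from (3.1), (2.7), and $1-\theta/2>\mu\theta$.

For (ii), by (2.7) the minimum is at most $\sigma^{2\mu/(2\mu+1)-o(1)}$. It is also at least $c\sigma\alpha_K^{-1/2}$. Hence $\alpha_K\ge\sigma^{2/(2\mu+1)+o(1)}$. The hypotheses are equivalent to $\theta_*>2/(2\mu+1)$. So $K\le K_\theta$ for a fixed $\theta<\theta_*$ and small $\sigma$, and Theorem 3.1 applies. □

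Inequality (3.8) is the white noise case of [4, Theorem 3.2]. It is thus valid, for every $q$, whenever the singular values are uniformly bounded by $C\exp(-cj^\nu)$ with $c,\nu>0$.

## 4. Breakdown after the critical index.

We now show that $\theta_*$ cannot be improved. Put $\tilde s_j:=\bar s_{3j}/3$.

**Theorem 4.1.** *Let $m,q,\alpha_0$, and $L>0$ be given, and let $(\bar s_j)$ satisfy (1.5) with $8\kappa\lambda<1$. There is an operator $F:\mathcal X\to\mathcal Y$, defined on all of $\mathcal X$, that satisfies (2.1) and*
$$\tilde s_j\le s_j(F'[a])\le\bar s_j\qquad\text{for all }a\in\mathcal X,\ j\ge1. \tag{4.1}$$
*There is also a subspace $\mathcal X_0$ with orthonormal basis $(e_j)$ such that, for $a_0=0$ and every $a^\dagger\in\mathcal X_0$, we have $T^*Te_j=\tilde s_j^2e_j$ and the following statements hold.*

(a) *For each $\sigma>0$, almost surely all iterates (1.3) exist.*

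(b) *For each $\theta>\theta_*$, $\inf_{k>K_\theta}\|\hat a_k-a^\dagger\|\to\infty$ in probability as $\sigma\to0$.*

(c) *If $\bar s_j\ge cj^{-\beta}$ for all $j$, with $c>0$, then even $\inf_{k\ge4\beta+19}\|\hat a_k-a^\dagger\|\to\infty$ in probability.*

*Proof.* The operator is a direct sum of a linear part and finite-dimensional blocks. Block $i$ is designed for noise levels near $\sigma_i:=2^{-i}$. Set
$$p:=2(2-\theta_*)\in(2,4],\qquad n_i:=\lceil\sigma_i^{-p}\rceil,\qquad \tau_i:=\tilde s_{n_1+\dots+n_i},\qquad b_i:=\tilde s_{2i}.$$

*Step 1: One block.* We drop the index $i$ from $n,\tau,b$ and put $d:=\tau n^{-4}$ and $D:=\tau\sqrt{n\sigma_i}$. Then $d\le\tau\le b$ and $d\le D$. Let $\mathcal W:=\{-1,1\}^n$. The unknown of the block is $(x,y)\in\mathbb R^n\times\mathbb R^{\mathcal W}$, and its data space is $\mathbb R^n$. For $\omega\in\mathcal W$, let $e_\omega$ be the corresponding unit vector of $\mathbb R^{\mathcal W}$, and let $v_\omega:=\omega/\sqrt n\in\mathbb R^n$.

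Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$. The functions
$$\Gamma_\omega(x):=\chi\Bigl(\frac{|x|^2}{D^2}\Bigr)\prod_{l=1}^n\Bigl(1-\chi\Bigl(\frac{\omega_lx_l}{d\sqrt n}\Bigr)\Bigr),\qquad S_\omega(x,y):=d\,\Gamma_\omega(x)\,\chi\Bigl(\frac{|y|^2}{d^2}\Bigr)y_\omega$$
serve to read the signs of $x$. The $\Gamma_\omega$ are supported in distinct open orthants. They satisfy $|\nabla\Gamma_\omega|\le C/d$ and $\|\nabla^2\Gamma_\omega\|\le C/d^2$. Therefore $|\nabla S_\omega|\le Cd$ and $\|\nabla^2S_\omega\|\le C$. All constants in this step are absolute.

Next we define functions that amplify the result. Write $y^\perp:=y-y_\omega e_\omega$. The open convex cones $\mathcal K_\omega:=\{y:y_\omega>\sqrt2|y^\perp|\}$ are disjoint, since $y_\omega^2>\frac23|y|^2$ on $\mathcal K_\omega$. On $\mathcal K_\omega$ put
$$\zeta_\omega(y):=y_\omega-\frac{2|y^\perp|^2}{y_\omega},\qquad A_\omega(y):=\psi(\zeta_\omega(y)),\qquad \psi(t):=\int_0^t\min\{u,b\}\,du,$$
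and set $A_\omega:=0$ elsewhere. On the cone,
$$0<\zeta_\omega\le y_\omega,\qquad|\nabla\zeta_\omega|\le C,\qquad\|\nabla^2\zeta_\omega\|\le C/y_\omega.$$
Thus $\nabla A_\omega=\min\{\zeta_\omega,b\}\nabla\zeta_\omega$ is bounded by $Cb$ and is $C$-Lipschitz on the cone. Both $A_\omega$ and its gradient tend to zero at the boundary. So $A_\omega$ is $C^1$ on the whole space, with a $C$-Lipschitz gradient.

Now define
$$F_i(x,y):=\tau x+N_i(x,y),\qquad N_i:=c_0\sum_{\omega\in\mathcal W}(S_\omega+A_\omega)\,v_\omega.$$
At each point at most one $\nabla S_\omega$ and at most one $\nabla A_\omega$ is nonzero. We can therefore choose $c_0\in(0,1]$, depending only on $L$, such that
$$\operatorname{rank}N_i'\le2,\qquad\|N_i'\|\le b_i,\qquad N_i'\text{ is $L$-Lipschitz}. \tag{4.2}$$
Note also that $N_i(0)=0$ and $N_i'(0)=0$.

*Step 2: The operator.* Let $\mathcal X_0=\ell^2(\mathbb N)$ and $T_0:=\operatorname{diag}(\tilde s_j)$. Define $F:=T_0\oplus\bigoplus_iF_i$ on the Hilbert sums of the corresponding spaces, with their canonical bases. By (4.2), $F$ is Fréchet differentiable and satisfies (2.1).

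Its derivative is the sum of three operators: $T_0$, the direct sum of the maps $(x,y)\mapsto\tau_ix$, and $\bigoplus_iN_i'$. By the choice of $\tau_i$ and $b_i$, the $j$th singular value of each is at most $\tilde s_j$. Ky Fan's inequality gives $s_{3j-2}(F'[a])\le3\tilde s_j=\bar s_{3j}$, and the upper bound in (4.1) follows by monotonicity. The lower bound holds because $T_0$ is a direct summand.

The iteration (1.3) decouples into its blocks. If $a_0=0$ and $a^\dagger\in\mathcal X_0$, the data of block $i$ are $\sigma z$ with $z\sim N(0,I_{n_i})$. Whenever $N_i$ and $N_i'$ vanish at iterate $k-1$, the next iterate of the block is
$$(x_k,y_k)=\bigl(\sigma\tau g_{\alpha_k}(\tau^2)z,\ 0\bigr). \tag{4.3}$$
In particular, (4.3) holds for $k=1$.

Fix $\sigma$. By the Borel–Cantelli lemma, almost surely $|z|\ge\sqrt{n_i}/2$ in all but finitely many blocks. For large $i$, (2.4) then shows that the vector in (4.3) satisfies, for every $k$,
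$$|x_k|\ge\frac{\sigma\tau\sqrt n}{2(\alpha_1+\bar s_1^2)}>D.$$
Both $N_i$ and $N_i'$ vanish at such points, so these blocks obey (4.3) for all $k$. Hence $G_k(\hat a_{k-1})$ differs from the fixed Hilbert–Schmidt operator $G_k(0)$ in only finitely many blocks. This proves (a).

*Step 3: Reduction to a scalar recursion.* Let $\sigma$ be small, and consider the block with $\sigma_i/2<\sigma\le\sigma_i$. With probability at least $1-C/n$,
$$\min_l|z_l|\ge n^{-2},\qquad|z|\le2\sqrt n,\qquad\sum_l|z_l|\ge n/2.$$
Assume that this event occurs, and put $\omega:=(\operatorname{sign}z_l)_l$. Then
$$\Delta:=\sigma\langle v_\omega,z\rangle\ge\sigma\sqrt n/2\ge\sigma^{1-p/2}/8.$$
Since $\ln(1/b)=O(\ln^2\ell)$, both $\Delta$ and $b\Delta$ are bounded below by deterministic quantities that tend to infinity.

We have $\sigma\ge n^{-1/2}/2$. So (4.3) gives
$$\omega_l(x_1)_l\ge c\tau n^{-5/2}\ge d\sqrt n,\qquad |x_1|\le C\sigma_i\tau\sqrt n\le D/2.$$
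Thus $\Gamma_\omega(x_1)=1$.

We claim that $y_k=t_ke_\omega$ for all $k\ge1$, with $t_1=0$ and $t_k\ge d$ for $k\ge2$. Suppose that this holds for some $k$. Put
$$u_1:=d,\qquad u_k:=\min\{t_k,b\}\quad(k\ge2),\qquad\pi_k:=c_0u_k.$$
For $k=1$ only $S_\omega$ contributes to $N_i'$, and for $k\ge2$ only $A_\omega$ does. In both cases
$$N_i(x_k,y_k)=c_0\psi(t_k)v_\omega,\qquad J(h,\eta):=F_i'[x_k,y_k](h,\eta)=\tau h+\pi_k\eta_\omega v_\omega.$$
In particular, $JJ^*v_\omega=(\tau^2+\pi_k^2)v_\omega$. The next iterate is
$$J^*g_{\alpha_{k+1}}(JJ^*)\bigl(\sigma z+(\pi_kt_k-c_0\psi(t_k))v_\omega\bigr).$$
Its $y$-component is a multiple $t_{k+1}e_\omega$ of $e_\omega$. By convexity of $\psi$ we have $\pi_kt_k\ge c_0\psi(t_k)$. Together with (2.4) this yields
$$t_{k+1}\ge\frac{\pi_k\Delta}{\alpha_{k+1}+\tau^2+\pi_k^2}\ge c_1\Delta u_k,\qquad c_1:=\frac{c_0}{\alpha_1+2\bar s_1^2}. \tag{4.4}$$
For small $\sigma$ we have $c_1\Delta\ge1$, so $t_{k+1}\ge u_k\ge d$. This proves the claim, and it shows that $(u_k)$ is nondecreasing.

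Once $u_k=b$, (4.4) gives $\|\hat a_j-a^\dagger\|\ge t_j\ge c_1b\Delta\to\infty$ for *all* $j>k$. It remains to determine when $u_k$ reaches $b$.

*Step 4: The breakdown time.* In case (c) we have $\kappa=0$ and $p=4$. Hence $d\ge c\sigma^{4\beta+16}$ and $\Delta\ge1/(8\sigma)$. By (4.4), $u_k\ge\min\{b,d(c_1\Delta)^{k-1}\}$. So $u_k=b$ for $k\ge4\beta+18$ and small $\sigma$, which proves (c).

For (b) we may assume $\theta_*<\theta<1$. Square summability gives $\tau^2\le C/n\le C\sigma^2$. Thus $\tau^2\le\alpha_{k+1}$ whenever $k+1\le K_\theta$. For these $k$ we use the first inequality in (4.4):

- If $\pi_k^2\le\alpha_{k+1}$, then $t_{k+1}\ge c_0\Delta u_k/(3\alpha_{k+1})$.
- If $\pi_k^2>\alpha_{k+1}$, then $t_{k+1}\ge\Delta/(3b)\ge b$.

All factors $c_0\Delta/(3\alpha_k)$ exceed $1$ for small $\sigma$. Therefore
$$u_{K_\theta}\ge\min\Bigl\{b,\ d\prod_{k=2}^{K_\theta}\frac{c_0\Delta}{3\alpha_k}\Bigr\}. \tag{4.5}$$
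We have $K_\theta=\theta\ell/\lambda+O(1)$ and $p/2-1=1-\theta_*$. Hence the logarithm of the product is at least
$$\frac{\ell^2}\lambda\Bigl(\theta(1-\theta_*)+\frac{\theta^2}2\Bigr)-O(\ell).$$
On the other hand, $n_1+\dots+n_i\asymp\sigma^{-p}$, and (1.6) gives $\kappa\lambda=\theta_*/(8(2-\theta_*))$. So by (1.5),
$$\ln\frac1d=(\kappa p^2+o(1))\ell^2=\frac{\ell^2}\lambda\Bigl(\theta_*(1-\theta_*)+\frac{\theta_*^2}2+o(1)\Bigr).$$
Since $\theta>\theta_*$, the second entry in (4.5) tends to infinity. Thus $u_{K_\theta}=b$ for small $\sigma$, and (b) follows. □

The next corollary bounds all iterates simultaneously, including $\hat a_0=a_0$. It therefore applies to every stopping rule, even to one that knows $a^\dagger$.

**Corollary 4.2.** *Let $F$ be the operator of Theorem 4.1, and let $a_0=0$.*

(i) *If $\bar s_j=j^{-\beta}$ with $\beta>1/2$, then for every nonzero $a^\dagger\in\mathcal X_0$ there is $c>0$ such that*
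$$\mathbb P\Bigl\{\inf_{k\ge0}\|\hat a_k-a^\dagger\|\ge c\Bigr\}\to1\qquad\text{as }\sigma\to0.$$

(ii) *Let $1/2\le\mu\le m$, $\tilde\rho>0$, and $16\mu\kappa\lambda<1$. There is an $a^\dagger$ satisfying (2.3) such that, for every $\epsilon>0$,*
$$\mathbb P\Bigl\{\inf_{k\ge0}\|\hat a_k-a^\dagger\|\ge\sigma^{\mu\theta_*+\epsilon}\Bigr\}\to1,\qquad\text{where }\ \mu\theta_*=\frac{16\mu\kappa\lambda}{1+8\kappa\lambda}<\frac{2\mu}{2\mu+1}.$$

*Proof.* Late iterates are covered by Theorem 4.1, and $\hat a_0$ has constant error. On $\mathcal X_0$ the method is linear, so for $k\ge1$
$$\langle\hat a_k-a^\dagger,e_j\rangle=-r_{\alpha_k}(\tilde s_j^2)\,a_j^\dagger+\sigma\tilde s_jg_{\alpha_k}(\tilde s_j^2)\,\xi_j, \tag{4.6}$$
with $a^\dagger_j:=\langle a^\dagger,e_j\rangle$ and standard normal $\xi_j$.

For (i), choose $j$ with $a_j^\dagger\ne0$. For $k<4\beta+19$, the first term in (4.6) is bounded away from zero. The second is at most $\sigma|\xi_j|/\tilde s_j$ in modulus.

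For (ii), take $a_j^\dagger:=\tilde\rho\,\tilde s_j^{2\mu}/(2j)$, which satisfies (2.3). Let $\theta_*<\theta<2/(2\mu+1)$ and $k\le K_\theta$.

If $\kappa>0$, let $j$ be the first index with $\tilde s_j^2\le\sigma^\theta$. By (1.5), $\tilde s_j^2=\sigma^{\theta+o(1)}$ and $j=\sigma^{-o(1)}$. The first term in (4.6) has modulus at least $2^{-m}a_j^\dagger=\sigma^{\mu\theta+o(1)}$. The second is at most $m\sigma^{1-\theta/2}|\xi_j|$, which is of smaller order.

If $\kappa=0$, take $j=1$ and $\theta<1/m$. The first term then has modulus at least $c\sigma^{m\theta}$, and the second is at most $\sigma|\xi_1|/\tilde s_1$.

In both cases it suffices to choose $\theta$ close to $\theta_*$. □

Corollaries 3.4(i) and 4.2(ii) show that $\mu\theta_*$ is the exact worst-case exponent when $16\mu\kappa\lambda<1$. This exponent decreases as $q\uparrow1$, because a slower reduction of $\alpha_k$ gives the iteration more steps in which to amplify the noise. At $16\mu\kappa\lambda=1$, Corollary 3.4(i) still gives every exponent below $2\mu/(2\mu+1)$, but we do not know whether (3.8) holds.

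*Remark 4.3.* The example in Corollary 4.2(i) meets the hypotheses of [4, Theorems 3.2 and 4.4], with vanishing deterministic error. Indeed, (2.6) is their variance bound (2.8a), with $\varphi_{\rm noi}(\alpha)\asymp\alpha^{-1/2-1/(4\beta)}$ as in their (2.9). The ratios $\varphi_{\rm noi}(q\alpha)/\varphi_{\rm noi}(\alpha)$ lie in $[q^{-1/2},q^{-1}]$, which is their (2.8b). Their exponential inequality (2.8c) holds by [4, Appendix]. Finally, $\alpha_0$ is arbitrary, and $a^\dagger$ may be an arbitrarily small nonzero multiple of $e_1$. The error bounds asserted in those theorems tend to zero, whereas the actual error does not.

*Remark 4.4.* The failure belongs to the method and not to the estimation problem. For $a^\dagger\in\mathcal X_0$ the data coincide with those of the linear problem for $F'[0]$, so the linear estimator $G_k(0)u^{\rm obs}$ has exactly the risk of the linearized problem. Nor is the failure caused by the infinite dimension of the noise: the divergence involves only the $O(\sigma^{-4})$ observations of a single block. On the other hand, $F$ is constructed for this purpose, and $F'[0]$ has a null space, as is permitted in [4]. We make no claim of divergence for any particular problem arising in applications.

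## 5. A sufficient condition for mildly ill-posed problems.

By Theorem 4.1, a convergence result for polynomially decaying singular values needs more than (1.4) and (2.1). One possibility is to require that the variation of $F'$ factor through a fixed Hilbert–Schmidt operator. The noise can then be controlled uniformly in $a$, in the spirit of [11].

**Proposition 5.1.** *Assume (1.4), (2.1), and (2.2) with $\rho\le\rho_0$. Suppose that there are a Hilbert space $\mathcal Z$, a Hilbert–Schmidt operator $W:\mathcal Z\to\mathcal Y$, and operators $B(a):\mathcal X\to\mathcal Z$ such that*
$$F'[a]-T=WB(a),\qquad\|B(a)\|\le C\|a-a^\dagger\|\qquad\text{for }a\in B_{2R}(a_0). \tag{5.1}$$
*Then, for small $\sigma$ and all $k\ge1$ with $\ell\sigma\varphi_{\rm noi}(\alpha_k)\le\sqrt{\alpha_k}$,*
$$\bigl(\mathbf E\|\bar a_k-a^\dagger\|^2\bigr)^{1/2}\le C\bigl(\|E_k^{\rm app}\|+\sigma\varphi_{\rm noi}(\alpha_k)\bigr).$$
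*In particular, (3.8) holds if $\bar s_j=Cj^{-\beta}$ with $\beta>1/2$ and (2.3) is satisfied with $\mu>1/2$ and small $\tilde\rho$.*

*Proof.* Let $A=F'[a]$, $\alpha=\alpha_k$, and $z_k:=(\alpha+T^*T)^{-1}T^*\xi$. Almost surely, the series $A^*\xi=T^*\xi+B(a)^*W^*\xi$ converges for all $a$ simultaneously. We have
$$(\alpha+A^*A)^{-1}A^*\xi=z_k+(\alpha+A^*A)^{-1}\bigl(B(a)^*W^*\xi-A^*(A-T)z_k-(A-T)^*Tz_k\bigr).$$
By the formula preceding (2.4), $\|G_k(a)\xi\|$ is at most $m$ times the norm of the left-hand side. Hence
$$\|G_k(a)\xi\|\le m\|z_k\|+C\frac{Y_k}{\alpha_k}\|a-a^\dagger\|,\qquad Y_k:=\|W^*\xi\|+\sqrt{\alpha_k}\|z_k\|+\|Tz_k\|.$$

Each of the three terms in $Y_k$ has second moment at most $C\alpha_k\varphi_{\rm noi}(\alpha_k)^2$. The admissible indices $k$ form an initial segment of length $O(\ell)$. By (A.1) with $t=\ell^{2/3}$, outside an event of probability $o(\sigma^4)$ we have $\sigma Y_k/\alpha_k\le C\ell^{-1/3}$ for all of them. Lemma 2.3 then applies with $Z_k=m\sigma\|z_k\|$, and we conclude as in the proof of Theorem 3.1.

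For the last assertion, $\varphi_{\rm noi}(\alpha)\asymp\alpha^{-\nu}$ with $\nu=\frac12+\frac1{4\beta}$. The minimum in (3.8) is $O(\sigma^{\mu/(\mu+\nu)})$, so $\alpha_K\ge c\sigma^{1/(\mu+\nu)}$. It follows that
$$\frac{\sigma\varphi_{\rm noi}(\alpha_K)}{\sqrt{\alpha_K}}=O\bigl(\sigma^{(\mu-1/2)/(\mu+\nu)}\bigr)=o(1/\ell).$$
Thus $K$ is admissible. □

Condition (5.1) holds for the test problem of [4, section 5], in which $F(a)$ is the periodic solution of $-u''+au=f$. There
$$F'[a]h=-(-\partial^2+a)^{-1}(hF(a)).$$
On a small $L^2$-ball around a positive coefficient, $F'[a]$ is Lipschitz continuous in $a$ as an operator from $L^2$ to $H^2_{\rm per}$. So we may take for $W$ the embedding of $H^2_{\rm per}$ into $L^2$. This is consistent with the absence of any breakdown in the simulations reported there.

## Appendix. A maximal inequality for Gaussian noise.

For a bounded operator $A$ from $\mathcal Y$ into a Hilbert space, define the random seminorm
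$$\|A\|_\xi:=\sup_{M\ge1}\Bigl\|\sum_{i=1}^M\xi_iAf_i\Bigr\|.$$
If $A$ is deterministic and Hilbert–Schmidt, the partial sums form an $L^2$-bounded martingale. Hence $A\xi$ exists almost surely, $\|A\xi\|\le\|A\|_\xi$, and $\mathbf E\|A\xi\|^2=\|A\|_{\rm HS}^2$. Moreover,
$$\mathbb P\bigl\{\|A\|_\xi>\|A\|_{\rm HS}+t\|A\|\bigr\}\le2e^{-t^2/2},\qquad t>0. \tag{A.1}$$

To see this, note that the norm of the $M$th partial sum is an $\|A\|$-Lipschitz function of $(\xi_1,\dots,\xi_M)$ with mean at most $\|A\|_{\rm HS}$. By Gaussian concentration [7, Theorem 5.6], it exceeds its mean by more than $t\|A\|$ with probability at most $e^{-t^2/2}$. Lévy's inequality for sums of independent symmetric random vectors [12, Proposition 2.3] bounds the tail of the maximum of the first $M$ partial sums by twice the tail of the last one. Letting $M\to\infty$ gives (A.1).

## REFERENCES

[1] I. Amir, T. Koren, and R. Livni, *SGD generalizes better than GD (and regularization doesn't help)*, arXiv:2102.01117, 2021.

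[2] A. B. Bakushinskiĭ, *The problem of the convergence of the iteratively regularized Gauss–Newton method*, Comput. Math. Math. Phys., 32 (1992), pp. 1353–1359.

[3] A. B. Bakushinskiĭ and M. Y. Kokurin, *Iterative Methods for Approximate Solution of Inverse Problems*, Springer, Dordrecht, 2004.

[4] F. Bauer, T. Hohage, and A. Munk, *Iteratively regularized Gauss–Newton method for nonlinear inverse problems with random noise*, SIAM J. Numer. Anal., 47 (2009), pp. 1827–1846.

[5] N. Bissantz, T. Hohage, A. Munk, and F. Ruymgaart, *Convergence rates of general regularization methods for statistical inverse problems and applications*, SIAM J. Numer. Anal., 45 (2007), pp. 2610–2636.

[6] B. Blaschke, A. Neubauer, and O. Scherzer, *On convergence rates for the iteratively regularized Gauss–Newton method*, IMA J. Numer. Anal., 17 (1997), pp. 421–436.

[7] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

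[8] J. E. Dennis and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1983.

[9] F. Dunker, *Convergence of the risk for nonparametric IV quantile regression and nonparametric IV regression with full independence*, arXiv:1511.03977, 2015.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, *Generalization in adaptive data analysis and holdout reuse*, in Advances in Neural Information Processing Systems 28, 2015.

[11] T. Hohage and F. Werner, *Iteratively regularized Newton-type methods for general data misfit functionals and applications to Poisson data*, Numer. Math., 123 (2013), pp. 745–779.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[13] M. Schliserman, U. Sherman, and T. Koren, *The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization*, arXiv:2401.12058, 2024.

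[14] A. Singh, H. Sharma, and K. Davuluri, *Iterated Lavrentiev regularization under random noise: Variational source conditions and rates in expectation*, arXiv:2610.26965, 2026.
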